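# WHICH ISAACS EQUATIONS ARE LIMITS OF DISCRETE HJB COMPLEMENTARITY PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discrete Hamilton-Jacobi-Bellman (HJB) complementarity problem is an Isaacs equation in which one player can only stop. We determine what such problems can approximate when auxiliary unknowns are allowed and the coefficient matrices are M-matrices that are strictly diagonally dominant, boundary columns included. A function $f$ of $n$ boundary values is a limit of solution components if and only if $f(y)\le \mathbb{E}f(Z)+\|\mathbb{E}[y-Z]_+\|_\infty$ for all $y$ and all finitely valued random vectors $Z$. The power penalty equations have the same limits for every fixed power and penalty parameter. In both settings, the worst-case error over this class on the unit cube, with $m$ constrained unknowns, has exact order $n/(m+n)$. We also characterize the strictly diagonally dominant Isaacs systems whose dependence on the source term can be approximated in this way. Finally, a periodic parabolic equation with a proper Lipschitz Hamiltonian is such a limit exactly when the Hamiltonian is convex in the derivatives.

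**Key words:** *HJB equation; Isaacs equation; complementarity problem; penalty method; approximation rate*

**Mathematics Subject Classification:** *49L25, 65N12, 90C33, 91A15*

---

## 1 Introduction

A game in which one player steers a diffusion and the other decides when to stop it leads to an equation of the form

$$\max\Big\{\min_{u\in U}[\mathcal L(u)v-\phi],\ v-\psi\Big\}=0 .$$

Up to a change of sign, the valuation of an American option under uncertain volatility is an example. A monotone discretization gives the problem below, in which we display the boundary data $y\in\mathbb R^n$ and a source term $s\in\mathbb R^N$. Put

$$G(x,y):=\min_{q\in\mathcal Q}\big(A(q)x-B(q)y-b(q)\big),$$

where $A(q)$ is $N\times N$ and $B(q)$ is $N\times n$.

**Problem 1.1.** Find $x\in\mathbb R^N$ such that
$$\max\{G(x,y)-s,\ x-g\}=0. \tag{1.1}$$

Witte and Reisinger [15] studied its penalization. Zhang, Yang and Wang [16] proved that the following power penalty problem, with $k,\lambda>0$, approximates it to order $\lambda^{-k}$.

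**Problem 1.2.** Find $x\in\mathbb R^N$ such that
$$G(x,y)-s+\lambda[x-g]_+^{1/k}=0. \tag{1.2}$$

Inequalities, extrema, positive parts and powers of vectors are taken componentwise. We write $\|\cdot\|$ for the maximum norm, $e$ for a vector of ones, $e_j$ for a unit vector, and $\Delta:=\{p\in\mathbb R^n: p\ge0,\ p^\top e\le1\}$. All random vectors and random functions take finitely many values. We allow $g_i=+\infty$ and call node $i$ *constrained* if $g_i$ is finite. For bounded data, a large finite $g_i$ has the same effect as $+\infty$.

As noted in [15, 16], Problem 1.1 is a special Isaacs equation. We ask the converse question. *Which Isaacs equations can be rewritten as Problem 1.1 or 1.2, to any prescribed accuracy, by adding auxiliary unknowns, and how many obstacles does this take?*

To make this precise, call $y\mapsto x_i(y)$ a *response* if $x(y)$ solves an instance of the problem with $s=0$. The size $N$, the node $i$, the controls and the obstacle are arbitrary, subject to Assumptions (A) and (B) below. Consider three conditions on a function $f$, each required for all $y$ and all random vectors $Z$:

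$$f(y)\le \mathbb Ef(Z)+\big\|[y-\mathbb EZ]_+\big\|, \tag{1.3}$$
$$f(y)\le \mathbb Ef(Z)+\big\|\mathbb E[y-Z]_+\big\|, \tag{1.4}$$
$$f(y)\le \mathbb Ef(Z)+\mathbb E\big\|[y-Z]_+\big\|. \tag{1.5}$$

Each implies the next. Condition (1.5) says that $f$ is monotone and nonexpansive. These are the functions with an Isaacs representation; see Kolokoltsov [13] and Akian, Gaubert and Hochart [2], and see [8, 12] for related formulas. Condition (1.3) adds convexity and describes HJB operators [1, 2]. We show that the middle position of the expectation describes HJB complementarity problems. Under (A) and (B), our results are as follows.

- The limits of responses are exactly the functions satisfying (1.4). On a cube, the distance of a bounded function from the responses is half its largest violation of (1.4) (Theorem 3.2).
- With $m$ constrained nodes, the worst-case error on $[0,1]^n$ has exact order $n/(m+n)$. The constants are absolute for Problem 1.1 and for $k\ge1$, and the lower one depends on $k$ when $k<1$ (Theorem 3.4).
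- The solution map of a strictly diagonally dominant Isaacs system can be approximated if and only if its rows, in fixed point form, satisfy (1.4) (Theorem 4.1).
- A periodic equation $u_t=H(\xi,u,Du,D^2u)$, with $H$ Lipschitz, degenerate elliptic and nonincreasing in $u$, can be approximated if and only if $H$ is convex in $(Du,D^2u)$ (Theorem 4.3).

We know of no earlier description of this intermediate class. The closest results, apart from the representation theorems above, concern neural networks. Networks with unrestricted weights can be read as stopping games [10]. Norm-constrained networks with monotone scalar activations are not universal [3]. Monotone ReLU networks, which correspond to acyclic obstacle problems without controls, cannot approximate a maximum [4]. We allow cycles and arbitrary controls, and obtain a necessary and sufficient condition with the sharp rate. Our subject is representation, not running time: fixed points of general maximum-norm contractions can now be approximated in polynomial time (see [9]).

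We assume throughout:

**(A)** For every $q$, the off-diagonal entries of $A(q)$ are nonpositive, $B(q)\ge0$, and $A(q)e>B(q)e$.

**(B)** $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_N$ with each $\mathcal Q_i$ compact. The $i$th rows of $A$, $B$ and $b$ are continuous functions of $q_i$ alone.

**Remark 1.3.** Assumption (A) is the hypothesis of [15, 16], applied before the boundary nodes are eliminated. Double obstacle problems are covered, since a lower obstacle is one more control. Monotone time-stepping schemes with a positive discount rate are also covered: stack all time levels in $x$ and let $y$ contain the initial data.

## 2 One-Sided Support Approach

In this section we show that every response satisfies (1.4). Unless stated otherwise, each result of the paper holds for Problem 1.1 and, separately, for Problem 1.2 with any prescribed $k$ and $\lambda$. We begin with the standard comparison principle (cf. [5, 15, 16]).

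**Lemma 2.1.** *Let $\Phi(x)$ be the left-hand side of (1.1) or (1.2). If $\Phi(x)\le\Phi(v)$, then $x\le v$. Moreover, $\Phi$ has exactly one zero.*

*Proof.* Suppose $x-v$ has a positive maximum at $i$, and let $q$ attain the minimum in $G(x,y)$. By (A),
$$G_i(x,y)-G_i(v,y)\ge(A(q)(x-v))_i>0.$$
Together with $x_i>v_i$, this gives $\Phi_i(x)>\Phi_i(v)$. The first claim and uniqueness follow. For large $R$, $\Phi_i$ is positive on the face $x_i=R$ of $[-R,R]^N$ and negative on the opposite face. Miranda's theorem then gives a zero. □

The next lemma is a discrete inequality of Kato type. What matters is that the control in it depends on only one of the two solutions.

**Lemma 2.2.** *Let $x$ and $x'$ solve the same instance with data $(y,s)$ and $(z,s')$. Let $q$ attain the minimum in $G(x,y)$, and put $w=[x-x']_+$. Then, for every $i$,*
$$(A(q)w)_i\le (B(q)[y-z]_+)_i+(s_i-s_i')\,\mathbf 1_{\{w_i>0\}}. \tag{2.1}$$

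*Proof.* If $w_i=0$, the left-hand side is nonpositive and (2.1) holds.

Let $w_i>0$, and put $\mu=s-G(x,y)$ and $\mu'=s'-G(x',z)$. We have $\mu_i\ge\mu_i'$. For Problem 1.2 this is the monotonicity of the penalty. For Problem 1.1 we have $\mu_i\ge0$, while $x_i'<x_i\le g_i$ forces $\mu_i'=0$. Now
$$A(q)x-B(q)y-b(q)=s-\mu,\qquad A(q)x'-B(q)z-b(q)\ge s'-\mu' .$$
Since $w\ge x-x'$, with equality at $i$, we obtain
$$(A(q)w)_i\le (A(q)(x-x'))_i\le (B(q)(y-z))_i+s_i-s_i' .$$
As $B(q)\ge0$, this implies (2.1). □

Let $\Omega$ be $\mathbb R^n$ or a cube $[\alpha,\alpha']^n$. Denote by $\mathcal J(\Omega)$ the set of functions $f:\Omega\to\mathbb R$ satisfying (1.4) for all $y$ and $Z$ in $\Omega$. Its members are monotone and nonexpansive. It is closed under pointwise limits, finite-valued suprema and addition of constants.

We shall need a dual form of (1.4). The duality is the one underlying Talagrand's convex distance [14] and weak transport costs [11].

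**Lemma 2.3.** *Let $f:\Omega\to\mathbb R$, $y\in\Omega$ and $c\in\mathbb R$. Then $c\le\mathbb Ef(Z)+\|\mathbb E[y-Z]_+\|$ for all $Z$ in $\Omega$ if and only if there is $p\in\Delta$ such that*
$$f(z)\ge c-p^\top[y-z]_+\qquad\text{for all } z\in\Omega. \tag{2.2}$$

*Proof.* For $v\ge0$ we have $\|v\|=\max_{p\in\Delta}p^\top v$. Averaging (2.2) therefore proves sufficiency.

Conversely, let $V\subset\Omega$ be finite. Von Neumann's minimax theorem gives
$$\max_{p\in\Delta}\min_{z\in V}\big(f(z)+p^\top[y-z]_+\big)=\min_{Z\text{ in }V}\big(\mathbb Ef(Z)+\|\mathbb E[y-Z]_+\|\big)\ge c .$$
Thus the closed subsets of $\Delta$ defined by the individual inequalities (2.2) have the finite intersection property. By compactness they have a common point. □

In particular, $f\in\mathcal J(\Omega)$ if and only if every $y$ has a *support vector*, that is, a $p\in\Delta$ satisfying (2.2) with $c=f(y)$. Each function $z\mapsto c-p^\top[a-z]_+$ with $p\in\Delta$ has the support vector $p$ everywhere, because $[a-z]_+\le[a-y]_++[y-z]_+$.

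**Proposition 2.4.** *Every response belongs to $\mathcal J(\mathbb R^n)$.*

*Proof.* Fix $y$ and choose $q$ as in Lemma 2.2. By (A), $A(q)^{-1}\ge0$, and $P:=A(q)^{-1}B(q)$ satisfies $P\ge0$ and $Pe\le e$. Lemma 2.2 gives $x(y)-x(z)\le P[y-z]_+$ for every $z$. Hence the rows of $P$ are support vectors at $y$. □

## 3 Approximation Analysis

### 3.1 Density property

We first construct a response close to a given member of $\mathcal J(\Omega)$. The second estimate below will be used in Section 4.

**Lemma 3.1.** *Let $\Omega=[\alpha,\alpha+Kh]^n$, where $K$ is a positive integer and $h>0$. For every $f\in\mathcal J(\Omega)$ and $\eta>0$, there is a response $\hat f$ with $n(K-1)$ constrained nodes such that*
$$f(y)-h/4-\eta\le\hat f(y)\le f(y)+\eta,\qquad y\in\Omega, \tag{3.1}$$
$$\hat f(y)\ge f(y+he)-h-\eta,\qquad y,\ y+he\in\Omega. \tag{3.2}$$

*Proof.* Let $Y$ be a finite $\eta/4$-net of $\Omega$. For $a\in Y$, choose a support vector $p^a$ and put
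$$\psi_a(y):=f(a)-(p^a)^\top[a-y]_+=f(a)-(p^a)^\top a+\sum_jp^a_j\min\{y_j,a_j\}.$$
Since $f$ is nonexpansive,
$$f-\eta/2\le\max_{a\in Y}\psi_a\le f\quad\text{on }\Omega .$$

Let $c_t=\alpha+th$. For each $a$ and $j$, write $a_j=(1-\beta)c_t+\beta c_{t+1}$, where $t\in\{0,\dots,K-1\}$ and $\beta\in[0,1]$ depend on $(a,j)$. Define
$$\ell_{aj}(z):=(1-\beta)\min\{z,c_t\}+\beta\min\{z,c_{t+1}\}.$$
This is the piecewise linear interpolant of $\min\{z,a_j\}$ on the grid, and
$$0\le\min\{z,a_j\}-\ell_{aj}(z)\le\beta(1-\beta)h\le h/4,$$
$$\ell_{aj}(z)\ge\min\{z,c_t\}\ge\min\{z+h,a_j\}-h .$$
As $p^a\in\Delta$, the function
$$\tilde f(y):=\max_{a\in Y}\Big(f(a)-(p^a)^\top a+\sum_jp_j^a\ell_{aj}(y_j)\Big)$$
satisfies (3.1) and (3.2) with $\eta/2$ in place of $\eta$.

It remains to approximate $\tilde f$ by a response. Let $0<\theta<1$ and $\rho>0$. For $1\le j\le n$ and $1\le t\le K$, introduce an unknown $u_{jt}$ whose row of $G$ is
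$$\rho(u_{jt}-\theta y_j). \tag{3.3}$$
Give it the obstacle $c_t$ if $t<K$, and leave it unconstrained if $t=K$. Let $u_{j0}$ denote the constant $\alpha$. Add an unconstrained unknown $x_0$ whose row is
$$\min_{a\in Y}\Big(x_0-\theta\sum_jp^a_j\big((1-\beta)u_{jt}+\beta u_{j,t+1}\big)-f(a)+(p^a)^\top a\Big), \tag{3.4}$$
with $t$ and $\beta$ depending on $(a,j)$ as above. Assumptions (A) and (B) hold.

We have $u_{jK}=\theta y_j$. For $1\le t<K$, Problem 1.1 gives $u_{jt}=\min\{\theta y_j,c_t\}$, and Problem 1.2 gives
$$0\le u_{jt}-\min\{\theta y_j,c_t\}\le(\rho|\theta y_j-c_t|/\lambda)^k .$$
Hence $x_0(y)\to\tilde f(y)$ uniformly on $\Omega$ as $\theta\to1$ and $\rho\to0$. Take $\hat f=x_0$ with an error of at most $\eta/2$. □

We can now identify the limits of responses and measure the distance to them.

**Theorem 3.2.** *Assume (A) and (B).*

*(i) A function $f:\Omega\to\mathbb R$ is a pointwise limit of responses if and only if $f\in\mathcal J(\Omega)$. In that case it is a locally uniform limit of responses.*

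*(ii) If $\Omega$ is a cube and $f$ is bounded, then*
$$\inf_{\hat f\text{ a response}}\ \sup_\Omega|f-\hat f|=\frac12\sup_{y,Z\text{ in }\Omega}\Big(f(y)-\mathbb Ef(Z)-\|\mathbb E[y-Z]_+\|\Big). \tag{3.5}$$

*Proof.* Part (i) follows from Proposition 2.4 and (3.1), using an increasing sequence of cubes when $\Omega=\mathbb R^n$.

For (ii), let $D\ge0$ be the supremum on the right of (3.5). If a response is within $\varepsilon$ of $f$, then Proposition 2.4 gives $D\le2\varepsilon$.

Conversely, Lemma 2.3 with $c=f(y)-D$ provides, for each $y$, a vector $p^y\in\Delta$ such that $f(y)-D-(p^y)^\top[y-z]_+\le f(z)$ for all $z\in\Omega$. Let $f_*(z)$ be the supremum of the left-hand side over $y$. Then $f_*\in\mathcal J(\Omega)$ and $f-D\le f_*\le f$. The function $f_*+D/2$ is within $D/2$ of $f$, and it is a uniform limit of responses by (i). □

### 3.2 Sharp approximation rate

Let $\mathcal R_m$ be the set of responses with at most $m$ constrained nodes. There is no limit on the controls or on the unconstrained nodes. Define
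$$\mathcal E(n,m):=\sup_{f\in\mathcal J([0,1]^n)}\ \inf_{\hat f\in\mathcal R_m}\ \max_{[0,1]^n}|f-\hat f| .$$

To bound $\mathcal E$ from below, we record where the solution lies relative to the obstacle. Given $h>0$, we set

- $L=1$ and $\delta=0$ for Problem 1.1, and for Problem 1.2 with $k\ge1$;
- $L=\lceil160/k\rceil+1$ and $\delta=h/25$ for Problem 1.2 with $k<1$.

The *pattern* of $y$ is
$$\Pi(y):=\{(i,l):\ g_i<\infty,\ 0\le l<L,\ x_i(y)\ge g_i+l\delta\},$$
where $l$ is an integer. It increases with $y$, because $x(y)$ does. The next lemma shows that the solution is convex, up to $\delta$, on data with a common pattern.

**Lemma 3.3.** *If $Z$ takes values in a cube of side $h$ and $\Pi(Z)$ is constant, then*
$$x(\mathbb EZ)\le\mathbb Ex(Z)+\delta e .$$

*Proof.* Put $X=x(Z)$ and $v=\mathbb EX+\delta e$. By (A) and the joint concavity of $G$,
$$G(v,\mathbb EZ)\ge\mathbb EG(X,Z).$$
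By Lemma 2.1 it suffices to prove $\Phi_i(v)\ge0$ for the data $\mathbb EZ$ and each $i$.

If $X_i<g_i$ always, then $G_i(X,Z)=0$, so $\Phi_i(v)\ge G_i(v,\mathbb EZ)\ge0$. Otherwise $Y:=X_i-g_i\ge0$ always, since the pattern is constant. For Problem 1.1 this means $v_i=g_i$, and again $\Phi_i(v)\ge0$. For Problem 1.2 we have $G_i(X,Z)=-\lambda Y^{1/k}$, so we need
$$(\mathbb EY^{1/k})^k\le\mathbb EY+\delta. \tag{3.6}$$
There are three cases.

- If $k\ge1$, then (3.6) is Jensen's inequality.
- If $k<1$ and $Y<(L-1)\delta$, then $Y$ stays in an interval of length $\delta$. Thus $Y\le\mathbb EY+\delta$, which gives (3.6).
- If $k<1$ and $Y\ge(L-1)\delta$, then $M:=\mathbb EY\ge6.4h/k$. Since responses are nonexpansive, $Y$ stays in an interval of length $h$. Hoeffding's lemma gives
$$\mathbb E(Y/M)^{1/k}\le\mathbb E\exp\frac{Y-M}{kM}\le\exp\frac{h^2}{8k^2M^2}.$$
As $h^2/(8kM^2)\le1$, it follows that
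$$(\mathbb EY^{1/k})^k\le M\exp\frac{h^2}{8kM^2}\le M+\frac{h^2}{4kM}\le M+\delta .$$

This proves (3.6) in all cases. □

With this lemma, we show that the construction in Lemma 3.1 uses the right number of obstacles, up to a constant factor.

**Theorem 3.4.** *Assume (A) and (B), and let $n\ge1$ and $m\ge0$. For Problem 1.1, and for Problem 1.2 with $k\ge1$ and any $\lambda>0$,*
$$\frac{n}{75(m+n)}\le\mathcal E(n,m)\le\frac{n}{4(m+n)},\qquad\mathcal E(1,m)=\frac1{8(m+1)} .$$
*For Problem 1.2 with $k<1$, the same upper bound holds, and $\mathcal E(n,m)\ge ckn/(m+n)$ with an absolute constant $c>0$.*

*Proof.* Apply Lemma 3.1 with $K=\lfloor m/n\rfloor+1$ and $h=1/K$. Raise $\hat f$ by $h/8$ by changing the constant term in (3.4), and let $\eta\to0$. This gives
$$\mathcal E(n,m)\le\frac{1}{8(\lfloor m/n\rfloor+1)}\le\frac{n}{4(m+n)}. \tag{3.7}$$

For the lower bound, take instead $K=\lfloor3Lm/n\rfloor+1$ and $h=1/K$. Let $\varphi$ be a continuous function with slope $1$ on the first half of each interval $[th,(t+1)h]$ and slope $0$ on the second half. Put
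$$f(y)=\frac1n\sum_{j=1}^n\varphi(y_j).$$
Then $e/n$ is a support vector at every point, so $f\in\mathcal J([0,1]^n)$. Suppose $\hat f\in\mathcal R_m$ is within $\varepsilon$ of $f$.

Consider the cubes $C_t=[th,(t+1)h]^n$ for $0\le t<K$, and let
$$m_t=\big|\Pi\big((t+1)h\,e\big)\setminus\Pi(th\,e)\big| .$$
Since patterns increase with $y$, we have $\sum_tm_t\le Lm$, and $\Pi$ takes at most $2^{m_t}$ values on $C_t$. Choose $t$ with $m_t\le Lm/K<n/3$. Some set of at least $2^{n-m_t}$ vertices of $C_t$ has a common pattern. Let $Z$ be uniformly distributed on this set. Lemma 3.3 gives
$$f(\mathbb EZ)-\mathbb Ef(Z)\le2\varepsilon+\delta. \tag{3.8}$$

Let $\pi_j$ be the probability that $Z_j=(t+1)h$. By Pinsker's inequality, the entropy of $Z_j$ is at most $\ln2-2(\pi_j-\frac12)^2$. The entropy of $Z$ is at least $(n-m_t)\ln2$. Subadditivity of entropy and the Cauchy-Schwarz inequality therefore give
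$$\frac1n\sum_j|2\pi_j-1|\le\sqrt{\frac{2m_t\ln2}{n}} .$$
On the other hand,
$$\varphi(\mathbb EZ_j)-\mathbb E\varphi(Z_j)=h\min\{\pi_j,\tfrac12\}-\tfrac12h\pi_j=\tfrac h4\big(1-|2\pi_j-1|\big).$$
Inserting these relations in (3.8), we obtain
$$2\varepsilon+\delta\ge\frac h4\bigg(1-\sqrt{\frac{2m_t\ln2}{n}}\bigg)\ge\frac{2h}{25}, \tag{3.9}$$
since $\sqrt{(2\ln2)/3}<0.68$.

If $L=1$ and $\delta=0$, then $\varepsilon\ge1/(25K)\ge n/(75(m+n))$. If $k<1$, then $\varepsilon\ge1/(50K)$, and $L\le162/k$ gives $K\le486(m+n)/(kn)$.

Finally, let $n=1$, $L=1$ and $\delta=0$, and repeat the argument with $K=m+1$. Some $m_t$ vanishes, so the first inequality in (3.9) gives $\varepsilon\ge h/8$. This matches (3.7). □

**Remark 3.5.** The lower bound must deteriorate as $k\to0$, because one penalized node can then do the work of many obstacles. Let $k<1$ and $f\in\mathcal J([0,1])$, normalized so that $1\le f\le2$. Take $N=1$, $g=0$, controls $a\in[0,1]$, and the rows
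$$\lambda k^{-1}f(a)^{1/k}\big(x-z+a-f(a)\big),\qquad z=\theta y,\quad 0<\theta<1.$$
The solution of (1.2) is $\max_ax_a$, where
$$x_a+k\big([x_a]_+/f(a)\big)^{1/k}=f(a)+z-a .$$
For $a=z$ we get $x_a\ge f(z)-k$. For $a\ge z$ we get $x_a\le f(a)+z-a\le f(z)$. For $a\le z$ we get $x_a\le k^{-k}f(a)\le k^{-k}f(z)$. Letting $\theta\to1$ shows that $\mathcal E(1,1)=O(k\ln(1/k))$ as $k\to0$. In this case the factor $k$ in Theorem 3.4 is sharp up to a logarithm.

## 4 Realization of Isaacs Equations

### 4.1 Discrete systems

Consider the Isaacs system
$$F(x):=\min_q\max_r\big(C(q,r)x-d(q,r)\big)=s,\qquad x,s\in\mathbb R^n. \tag{4.1}$$
We assume that the control sets are compact, the coefficients are continuous, and every $C(q,r)=(c_{ij}(q,r))$ is a strictly diagonally dominant M-matrix. Fix $\tau>0$ such that all $\tau c_{ii}(q,r)\le1$. Then
$$T(x):=x-\tau F(x)$$
is a monotone contraction with some factor $\gamma<1$, and (4.1) reads $x=T(x)+\tau s$. In particular, $F$ is a bijection.

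Take an instance of Problem 1.1 or 1.2 with $N\ge n$, no boundary data ($B=0$) and source $(s,0)\in\mathbb R^N$. We call the map $U$ from $s$ to the first $n$ solution components a *reduced solution map*. Here (A) is exactly the matrix hypothesis of [16].

**Theorem 4.1.** *Under these assumptions, the following are equivalent.*

*(i) $F^{-1}$ is a pointwise limit of reduced solution maps.*

*(ii) Every component $T_i$ belongs to $\mathcal J(\mathbb R^n)$.*

*(iii) For every cube $\Omega_0$ of side $R$ and every $\varepsilon>0$, there is a reduced solution map $U$ with at most $n(\lceil2R/\varepsilon\rceil+2)$ constrained nodes such that $\|U(s)-F^{-1}(s)\|\le\varepsilon$ for all $s\in F(\Omega_0)$.*

The count in (iii) does not depend on $\gamma$.

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $x^\nu(s)$ be the full solutions of the approximating instances. Fix $y$ and $i$. We first show that
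$$F_i(y)>\mathbb EF_i(Z) \tag{4.2}$$
whenever $Z<y$ in every component and $\mathbb E(y-Z)$ attains its maximum only at $i$.

Put $s=F(y)$, $S=F(Z)$ and $W^\nu=[x^\nu(s)-x^\nu(S)]_+$. The first $n$ components of $W^\nu$ tend to $y-Z$. So, for large $\nu$, they are all positive, and the largest of their means is attained only at $i$. Let $A^\nu$ be the matrix of an optimal control for $x^\nu(s)$. It does not depend on $Z$, so we may average (2.1):
$$(A^\nu\mathbb EW^\nu)_l\le s_l-\mathbb ES_l\quad(l\le n),\qquad(A^\nu\mathbb EW^\nu)_l\le0\quad(l>n).$$
At a node $l$ where $\mathbb EW^\nu$ attains its maximum, the left-hand side is positive by (A). Hence $l\le n$, so $l=i$, and (4.2) follows.

Now let $Z_0$ be arbitrary, and let $w=\mathbb E[y-Z_0]_+$ and $\eta>0$. The random vector
$$Z=\min\{Z_0,y\}-\eta e-(\|w\|-w_i+\eta)e_i$$
meets the conditions for (4.2). It also satisfies $Z\le Z_0$ and $\mathbb E(y-Z)_i=\|w\|+2\eta$. Therefore
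$$T_i(y)<\mathbb ET_i(Z)+\mathbb E(y-Z)_i\le\mathbb ET_i(Z_0)+\|w\|+2\eta .$$
Letting $\eta\to0$ proves (ii).

Assume (ii), and let $\Omega_0=[\alpha,\alpha+R]^n$. Put $h=\varepsilon/2$, $K=\lceil R/h\rceil+3$ and $\eta=(1-\gamma)h$. Apply Lemma 3.1 to each $T_i$ on $[\alpha-2h,\alpha-2h+Kh]^n$, using the same nodes $u_{jt}$ and the same $\theta$ and $\rho$ for all $i$. Call the resulting responses $\hat T_i$ and their output nodes $x_i$.

Replace $y_j$ by the unknown $x_j$ in (3.3), and divide the rows (3.4) by $\tau$. This instance satisfies (A) and (B) and has $n(K-1)$ constrained nodes. After elimination of the $u_{jt}$, its equations are
$$\tau^{-1}(x-\hat T(x))-s=0 .$$

Let $x^*\in\Omega_0$ and $s=F(x^*)$. By (3.1) and (3.2),
$$\hat T(x^*+he)+\tau s\le T(x^*+he)+\eta e+\tau s\le x^*+he,$$
$$\hat T(x^*-2he)+\tau s\ge T(x^*-he)-(h+\eta)e+\tau s\ge x^*-2he .$$
Extend $x^*+he$ and $x^*-2he$ to all nodes by solving the equations for the $u_{jt}$. The extensions satisfy $\Phi\ge0$ and $\Phi\le0$, respectively. Lemma 2.1 gives $x^*-2he\le U(s)\le x^*+he$, which proves (iii). □

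When only the maximizing player has a choice, the criterion can be read off the matrices.

**Corollary 4.2.** *Let $F(x)=\max_r(C(r)x-d(r))$ satisfy the assumptions on (4.1). Then $F^{-1}$ is a limit of reduced solution maps if and only if*
$$\sum_{j=1}^n\min_rc_{ij}(r)\ge0\qquad\text{for every } i. \tag{4.3}$$
*For the general system (4.1), it is sufficient that (4.3) hold for each fixed $q$.*

*Proof.* The function $T_i$ is a minimum of affine functions with nonnegative gradients. Let $\bar p$ be the componentwise maximum of these gradients. Then
$$\bar p^\top e=1-\tau\sum_j\min_rc_{ij}(r),\qquad T_i(y)-T_i(z)\le\bar p^\top[y-z]_+ .$$
So (4.3) makes $\bar p$ a support vector everywhere.

Conversely, $(T_i(y)-T_i(y-te_j))/t\to\bar p_j$ as $t\to\infty$. Every support vector therefore dominates $\bar p$, which forces (4.3). The last claim holds because $\mathcal J(\mathbb R^n)$ is closed under suprema. □

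### 4.2 Parabolic equations

On the torus $\mathbb T^d$, consider
$$u_t=H(\xi,u,Du,D^2u),\qquad u(0,\cdot)=\phi\in C(\mathbb T^d). \tag{4.4}$$
We assume that $H(\xi,r,p,X)$ is globally Lipschitz and *proper*, that is, nonincreasing in $r$ and nondecreasing in the symmetric matrix $X$. By the standard theory [6], (4.4) satisfies the comparison principle and has a unique continuous viscosity solution $u(t,\cdot)=S_t\phi$. The operators $S_t$ are monotone and nonexpansive.

Call (4.4) *attainable* if, for each $(t,\xi)$, there are responses $f_\nu$ and points $\xi^\nu_1,\dots,\xi^\nu_{n_\nu}$ such that
$$f_\nu\big(\phi(\xi_1^\nu),\dots,\phi(\xi^\nu_{n_\nu})\big)\to S_t\phi(\xi)\qquad\text{for all }\phi\in C(\mathbb T^d).$$
This allows arbitrary stencils, auxiliary unknowns and mesh-dependent obstacles. In variational problems, varying obstacles are known to leave a monotone zero-order term in the limit [7]. The next theorem shows that here they can remove convexity in $u$, but never convexity in the derivatives.

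**Theorem 4.3.** *Let $H$ be globally Lipschitz and proper. Then (4.4) is attainable if and only if $H(\xi,r,\cdot,\cdot)$ is convex for every $(\xi,r)$.*

*Proof.* We show that both properties are equivalent to
$$S_t\phi(\xi)\le\mathbb ES_t\Psi(\xi)+\max_{\mathbb T^d}\mathbb E[\phi-\Psi]_+ \tag{4.5}$$
for all $t$, $\xi$, $\phi$ and all random continuous functions $\Psi$.

*Step 1: attainability is equivalent to (4.5).* Proposition 2.4 gives (4.5) in the limit.

Conversely, assume (4.5). Take continuous partitions of unity $(\chi_j^\nu)_j$ whose supports have maximal diameter tending to zero, and points $\xi_j^\nu$ in these supports. Put $I_\nu y=\sum_jy_j\chi_j^\nu$. Since $\mathbb E[I_\nu y-I_\nu Z]_+\le\|\mathbb E[y-Z]_+\|$, the function $y\mapsto S_t(I_\nu y)(\xi)$ belongs to $\mathcal J(\mathbb R^{n_\nu})$. By Theorem 3.2, some response $f_\nu$ is within $1/\nu$ of it on $[-\nu,\nu]^{n_\nu}$. The functions $\sum_j\phi(\xi_j^\nu)\chi_j^\nu$ converge uniformly to $\phi$, and $S_t$ is nonexpansive. Hence (4.4) is attainable.

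*Step 2: (4.5) implies convexity.* For smooth $\phi$,
$$(S_t\phi-\phi)/t\to H(\cdot,\phi,D\phi,D^2\phi)\qquad(t\downarrow0). \tag{4.6}$$
Indeed, if a smooth $\zeta$ is uniformly within $\eta$ of the right-hand side, then $\phi+t(\zeta\pm2\eta)$ are a supersolution and a subsolution for small $t$.

Fix $\xi$, $r$, $(p,X)$, $(p',X')$ and $\eta>0$. Choose smooth $\phi$ and $\psi$ whose value, gradient and Hessian at $\xi$ are $(r,p,X)$ and $(0,p',X')$. Multiplying $\psi$ by a cutoff, we may assume $|\psi|\le\eta$. Let $\Psi=\phi-\eta\pm\psi$ with equal probabilities. Then $\mathbb E[\phi-\Psi]_+\equiv\eta$, and (4.5) becomes
$$S_t\phi(\xi)-\phi(\xi)\le\mathbb E\big(S_t\Psi(\xi)-\Psi(\xi)\big).$$
By (4.6),
$$2H(\xi,r,p,X)\le H(\xi,r-\eta,p+p',X+X')+H(\xi,r-\eta,p-p',X-X').$$
Letting $\eta\to0$ gives midpoint convexity, and hence convexity.

*Step 3: convexity implies (4.5).* Replacing $\Psi$ by $\min\{\Psi,\phi\}$ does not increase the right-hand side of (4.5). So let $\Psi$ take values $\psi_l\le\phi$ with probabilities $\omega_l>0$. Put $u=S_t\phi$ and $u_l=S_t\psi_l$, so that $u_l\le u$. Let $M=\max(\phi-\sum_l\omega_l\psi_l)$.

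Suppose $u-\sum_l\omega_lu_l>M$ at some $(t_0,\xi_0)$, and take $t_1>t_0$. Regard all functions as periodic on $\mathbb R^d$, and maximize
$$u(t,\xi)-\sum_l\omega_lu_l(t,\xi_l)-\frac\kappa2\sum_l\omega_l|\xi-\xi_l|^2-\frac\eta{t_1-t}$$
over $0\le t<t_1$ and all $\xi,\xi_l$. For a small fixed $\eta>0$, the maximum exceeds $M$ by an amount bounded away from zero uniformly in $\kappa$. At a maximum point, $\xi-\xi_l\to0$ as $\kappa\to\infty$. By uniform continuity of the initial data, $t>0$ there for large $\kappa$.

Apply the parabolic theorem on sums [6, Theorem 8.3] to $u$ and the functions $-\omega_lu_l$. Its hypothesis on time derivatives holds because $u$ and $u_l$ solve (4.4). It gives $(b,p,X)$ in the closed parabolic superjet of $u$ at $(t,\xi)$, and $(b_l,p_l,X_l)$ in the closed subjet of $u_l$ at $(t,\xi_l)$, such that
$$b-\sum_l\omega_lb_l=\frac{\eta}{(t_1-t)^2},\qquad p=\sum_l\omega_lp_l,\qquad\operatorname{diag}\big(X,(-\omega_lX_l)_l\big)\le\Lambda+\Lambda^2 .$$
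Here $\Lambda$ is the Hessian of $\frac\kappa2\sum_l\omega_l|\xi-\xi_l|^2$. It annihilates all vectors $(v,\dots,v)$, so $X\le\sum_l\omega_lX_l$.

Put $r=u(t,\xi)$. Then $u_l(t,\xi_l)\le u(t,\xi_l)=r+o(1)$ as $\kappa\to\infty$. Since $H$ is Lipschitz and nonincreasing in $r$,
$$b_l\ge H(\xi_l,u_l(t,\xi_l),p_l,X_l)\ge H(\xi,r,p_l,X_l)-o(1).$$
The same $r$ now appears for every $l$. Convexity in $(p,X)$ and monotonicity in $X$ give
$$\sum_l\omega_lb_l\ge H(\xi,r,p,X)-o(1)\ge b-o(1).$$
Thus $\eta/t_1^2\le o(1)$, a contradiction. □

## 5 Examples

We illustrate the results with three examples that can be worked out exactly. The first is a single decision of a general player, the second is a discrete system, and the third concerns parabolic equations.

**Example 5.1.** Let $f(y)=\gamma\min_jy_j$ on $[0,1]^n$, with $0<\gamma\le1$. Its distance from the responses is
$$\tfrac12[\gamma-1/n]_+ .$$
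For the lower bound, take $y=e$ in (3.5) and let $Z$ be uniform on the points $e-e_j$. For the upper bound, note that
$$f(y)-\mathbb Ef(Z)\le\gamma\,\mathbb E\|[y-Z]_+\|,\qquad\|\mathbb E[y-Z]_+\|\ge\tfrac1n\,\mathbb E\|[y-Z]_+\|,$$
and that $\|[y-Z]_+\|\le1$. This upper bound applies to every monotone $\gamma$-Lipschitz function, so the minimum is a worst case. In particular, no instance of any size reproduces $\min\{y_1,y_2\}$ with an error below $1/4$.

The function $\frac12\min\{y_1,y_2\}$ is a limit of responses, but it is not itself a response of Problem 1.1. Indeed, a response in $\mathcal R_m$ has a constant pattern on one of $m+1$ consecutive diagonal squares, and it is convex there by Lemma 3.3.

The example also explains why (A) includes the boundary columns. For any monotone nonexpansive $f$, the function $f(\cdot/n)$ satisfies (1.4). If $B(q)$ could be replaced by $nB(q)$, every such $f$ would be a limit of responses.

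**Example 5.2.** Let $0<\sigma_1<\sigma_2$. On a periodic grid with at least three points, consider an implicit step of an uncertain volatility model,
$$x_i-\frac{\sigma^2\Delta t}{2(\Delta\xi)^2}(x_{i+1}-2x_i+x_{i-1})=s_i,\qquad\sigma\in[\sigma_1,\sigma_2].$$
If the left-hand side is minimized over $\sigma$, this is Problem 1.1 without obstacles. Suppose instead that it is maximized, so that the volatility is chosen by the player who owns the obstacle in (1.1). By Corollary 4.2, stopping decisions can imitate this choice to arbitrary accuracy if and only if
$$(\sigma_2^2-\sigma_1^2)\,\Delta t\le(\Delta\xi)^2 .$$
A condition of CFL type thus appears, although the scheme is fully implicit.

**Example 5.3.** With $\sigma$ ranging over the same interval, the equation
$$u_t=\max_\sigma\tfrac12\sigma^2u_{\xi\xi}-\arctan u$$
is attainable by Theorem 4.3. Obstacles are needed for this. Responses without them are convex, whereas on constant data $S_t$ is odd and nonlinear for $t>0$.

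In contrast, the equation
$$u_t=\max_\sigma\tfrac12\sigma^2u_{\xi_1\xi_1}+\min_\sigma\tfrac12\sigma^2u_{\xi_2\xi_2}$$
is not attainable, and neither is the equation satisfied by $-u$. No choice of stencils, auxiliary unknowns or obstacles satisfying (A) and (B) gives a scheme of the form (1.1) or (1.2) that converges to its solution for all continuous initial data.

## 6 Conclusions

Under strict diagonal dominance, the limits of discrete HJB complementarity problems form a class between HJB and Isaacs equations, described by the single inequality (1.4). Power penalization leaves this class unchanged. For each fixed power, it also leaves unchanged the order $n/\varepsilon$ of the number of obstacles needed in the worst case for a small error $\varepsilon$. The same inequality decides which discrete Isaacs systems, and which periodic parabolic equations with proper Lipschitz Hamiltonians, can be approximated in this form.

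Our counts concern constrained nodes only, and the construction may use exponentially many controls in $n$. We have not characterized the functions that are responses exactly, without a limit, and we have not determined the best constant in Theorem 3.4 for $n>1$.
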